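# What Adaptive Rounds Are Worth for Robust Pure Exploration in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget pure exploration with $n$ arms in $\mathbb R^d$ whose rewards lie within $\gamma$ of a linear function, and ask whether adaptivity makes an algorithm more tolerant of this misspecification. We measure tolerance with noiseless pulls, by a bound $\beta\ge1$ on the ratio of simple regret to $\gamma$. For deterministic algorithms, adaptivity improves $\beta$ by at most a constant factor. For randomized algorithms it can save a polynomial factor in the budget, which we determine up to logarithms. On every arm set with $\ln n\le d$, an adaptive algorithm with budget $T\ge d$ is matched, up to a constant factor in $\beta$, by a non-adaptive one with budget $O(T\sqrt{d\log n})$. For $\ln n$ between order $\ln d$ and order $d/\ln^2 d$, some arm sets require this overhead up to a factor $O(\sqrt{\log d})$. The separation comes from a new halving algorithm, which retires arms when their predictions pass a random audit.

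## 1. Introduction

A linear model lets an experimenter compare many alternatives while testing only a few. The model is rarely exact, and extrapolation magnifies its error. If every reward is within $\gamma$ of a linear function, least squares on an optimal design finds an arm within $O(\sqrt d\,\gamma)$ of the best. On the worst arm sets, no algorithm with a polynomial budget does much better (Du et al., 2020; Lattimore et al., 2020). Other arm sets allow a far smaller factor.

The LinearExploration algorithm of Alieva et al. (2021) repeatedly halves the candidate arms and computes a new design for the survivors. Its bound on the misspecification bias shrinks with the candidate set. This suggests a question: *on a given arm set, can adaptive rounds achieve robustness that a design chosen in advance cannot, and how much budget can they save?*

Call the ratio of simple regret to $\gamma$, with noiseless pulls, the *amplification*. A classical argument shows that deterministic algorithms gain only a constant factor in amplification from adaptivity (Proposition 2). We show that randomized algorithms behave differently.

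- **A new halving algorithm.** AuditedHalving applies when the arms split into $K$ groups in each of which a random pull is likely to reveal a prediction error. On a union of $K$ affine images of the $m$-dimensional binary cube, it has amplification $O(\sqrt m)$ with $O(d\log K+K)$ pulls (Theorem 4). A global design guarantees only $O(\sqrt d)$, and a separate design for each group uses order $Km$ pulls.
- **A limit on all adaptive algorithms.** Suppose any algorithm has amplification $\beta\ge1$ with budget $T\ge d$, and $\ln n\le d$. Then a non-adaptive algorithm has amplification $O(\beta)$ with budget $O(T\min\{\sqrt{d\log n},\,\beta^2\log d\log n\})$ (Theorem 6).
- **Matching lower bounds.** In the worst case over arm sets, both terms are tight up to logarithms, in the ranges given in Corollary 12. For polynomially many arms, we also determine how amplification deteriorates below the required budget.

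### 1.1. Related Work

Our algorithm borrows its round structure, and a use of Markov's inequality, from Karnin et al. (2013) and Alieva et al. (2021). Camilleri et al. (2021) combine random designs with robust importance-weighted means, and their misspecification bound has the factor $\sqrt d$. Maran & Szepesvári (2025) show that the amplification of least squares under a random design is governed by its Lebesgue constant. Our benchmark is the best adaptive algorithm for the arm set.

Maiti et al. (2026) compare adaptive and non-adaptive sampling when the model is exact and the difficulty comes from noise. In information-based complexity, adaptivity does not substantially help deterministic methods for linear problems (Bakhvalov, 1971), but can help randomized ones (Heinrich, 2024; Krieg et al., 2025). The idea of hiding a signal in one of many blocks, so that it is cheap to locate and expensive to learn, comes from these lines of work. In our construction the blocks share a space of much smaller dimension, and misspecification conceals their interaction.

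## 2. Problem Setup

The learner knows a set $\mathcal A$ of $n$ arms spanning $\mathbb R^d$, with $d\ge2$. An *instance of level* $\gamma>0$ is a function $y:\mathcal A\to\mathbb R$ such that, for some $\theta\in\mathbb R^d$,
$$|y(x)-\langle x,\theta\rangle|\le\gamma\qquad\text{for all }x\in\mathcal A.$$
The instance is fixed before the learner tosses any coins. Pulling $x$ reveals $y(x)$. We write $\Delta_2$ for the gap between the two largest rewards, and $[u]_+=\max(u,0)$.

An algorithm has **amplification $\beta$ with budget $T$** on $\mathcal A$ if, for every $\gamma$ and every instance of level $\gamma$, it makes at most $T$ pulls and, with probability at least $3/4$, returns $\hat x$ satisfying
$$\max_x y(x)-y(\hat x)\le\beta\gamma.$$
Such an arm is the best one whenever $\Delta_2>\beta\gamma$. We always take $\beta\ge1$ and $T\ge1$. An algorithm is *non-adaptive* if it selects all its pulls, possibly at random, before seeing any reward. Algorithms may be told $\gamma$, but those we construct do not use it.

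**Noise.** Our algorithms extend to $\sigma$-subgaussian noise by pulling each requested arm $R$ times and storing the average. Imagine these averages drawn in advance for all arms. With probability $1-\delta$, each is within $\eta=\sigma\sqrt{2\ln(2n/\delta)/R}$ of its mean. They then form an instance of level $\gamma+\eta$, so the regret bound becomes $\beta\gamma+(\beta+2)\eta$. We do not claim that this dependence on $\sigma$ is optimal.

We use the following known form of design rounding (see Allen-Zhu et al., 2017; Bartel et al., 2023). Appendix A gives a short proof by the barrier method of Batson et al. (2012).

**Lemma 1.** *For every distribution $q$ on $\mathcal A$ there is a multiset $Z$ of $6d$ arms such that $\Sigma=\frac1{6d}\sum_{z\in Z}zz^\top\succeq\frac13\mathbb E_q[zz^\top]$. On an instance of level $\gamma$, any least squares fit $\hat\theta$ on $Z$ satisfies*
$$\|\hat\theta-\theta\|_\Sigma\le\gamma,\qquad \mathbb E_q\langle z,\hat\theta-\theta\rangle^2\le3\gamma^2.$$

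Kiefer & Wolfowitz (1960) provide a $q$ with $x^\top(\mathbb E_q zz^\top)^{-1}x\le d$ for every arm. We call its rounding the *initial design*. It satisfies
$$\|x\|_{\Sigma^{-1}}^2\le3d,\qquad |y(x)-\langle x,\hat\theta\rangle|\le(1+\sqrt{3d})\gamma\qquad(x\in\mathcal A).\tag{1}$$
Thus $6d$ non-adaptive pulls always give amplification $O(\sqrt d)$.

The next statement is Bakhvalov's argument in our setting. It covers LinearExploration with deterministic rounding and tie-breaking.

**Proposition 2.** *If a deterministic algorithm has amplification $\beta$ with budget $T$, then a deterministic non-adaptive algorithm has amplification $4\beta+6$ with budget $T$.*

## 3. Algorithm and Analysis

By Lemma 1, $6d$ pulls predict most of any chosen collection of arms to within $O(\gamma)$. The difficulty is that the learner does not know which predictions are the bad ones. Random pulls can find out.

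**Definition 3.** For $\rho\ge1$, a distribution $q$ on $\mathcal A$ is a *$\rho$-probe* for $G\subset\mathcal A$ if, for every $\vartheta\in\mathbb R^d$,
$$\mathbb P_{z\sim q}\Big[\rho\,|\langle z,\vartheta\rangle|\ge\max_{x\in G}|\langle x,\vartheta\rangle|\Big]\ge\frac18.$$

For independent random signs $\epsilon_i$, the sum $\sum_i\epsilon_ic_i$ has fourth moment at most $3\|c\|_2^4$. The Paley–Zygmund inequality gives
$$\mathbb P\Big[\big|\textstyle\sum_i\epsilon_ic_i\big|\ge\tfrac12\|c\|_2\Big]\ge\frac3{16}.\tag{2}$$
For example, $G=\{a_0\pm a_1\pm\dots\pm a_m\}$ describes a product with $m$ binary options. Choosing the signs uniformly gives a $2\sqrt{m+1}$-probe for $G$, by (2) and $\|c\|_1\le\sqrt{m+1}\|c\|_2$.

**Algorithm 1: AuditedHalving**

*Input:* a partition $G_1,\dots,G_K$ of $\mathcal A$, probes $q_1,\dots,q_K$, and $\delta\in(0,1)$.

Set $S_1=\{1,\dots,K\}$. For $t=1,2,\dots$, while $S_t\ne\emptyset$:

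1. Apply Lemma 1 to the average of the $q_j$ over $j\in S_t$. Pull the resulting arms and compute a least squares fit $\hat\theta_t$.
2. For each $j\in S_t$, pull $N_t=16\lceil32(t+\ln(4/\delta))\rceil$ independent draws from $q_j$. The *score* of $j$ is the $(N_t/16)$-th largest residual $|y(z)-\langle z,\hat\theta_t\rangle|$ among these draws.
3. Retire the $\lceil|S_t|/2\rceil$ groups with the smallest scores. Each nominates its arm with the largest $\langle x,\hat\theta_t\rangle$. The remaining groups form $S_{t+1}$.

Pull the $K$ nominees and return the best.

A group retires when its predictions appear reliable, whether they are high or low. Later designs therefore concentrate on the groups that earlier fits handled badly.

**Theorem 4.** *Suppose $K\ge2$ and each $q_j$ is a $\rho$-probe for $G_j$. AuditedHalving makes $O(d\log K+K\log(2/\delta))$ pulls. On every instance of level $\gamma$, its simple regret is at most $46\rho\gamma$ with probability at least $1-\delta$.*

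The proof rests on a bound for a single round, proved in Appendix A.

**Lemma 5.** *Condition on the history before round $t$, and fix $j\in S_t$. The probability that $j$ retires in this round while $\max_{x\in G_j}|\langle x,\hat\theta_t-\theta\rangle|>22\rho\gamma$ is at most $4e^{-N_t/512}$.*

*Proof of Theorem 4.* Apply Lemma 5 to a group containing a best arm. The failure probabilities sum to at most $\sum_{t\ge1}\delta e^{-t}\le\delta$. If no failure occurs, that group's nominee has regret at most $44\rho\gamma+2\gamma\le46\rho\gamma$. The returned arm is at least as good.

There are at most $1+\log_2K$ rounds, and $|S_t|\le2^{1-t}K$. The number of pulls is therefore at most $6d(1+\log_2K)+K+K\sum_t2^{1-t}N_t$. ∎

## 4. Choosing the Arms in Advance

We now bound what any adaptive algorithm can gain, on any arm set.

**Theorem 6.** *Suppose some algorithm, possibly randomized and adaptive, has amplification $\beta$ with budget $T$ on $\mathcal A$.*

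*(a) For every integer $s\ge\lceil8\ln(8n)\rceil$, a non-adaptive algorithm with budget $6d+2sT$ has amplification*
$$O\Big(\beta\Big(1+\frac{\sqrt{d\log n}}{s}\Big)\Big).$$

*(b) A non-adaptive algorithm with budget $6d+O(\beta^2T\log d\log n)$ has amplification $8\beta+18$.*

We use three lemmas, proved in Appendix B. The first extracts a sampling distribution from the algorithm's behavior when all rewards are zero.

**Lemma 7.** *Under the hypothesis of Theorem 6, let $\Lambda=2\beta+3$. There are a distribution $\pi$ on $\mathcal A$ and weights $\kappa(x,z)$ such that, for every arm $x$,*
$$\mathbb E_{z\sim\pi}[\kappa(x,z)z]=x,\qquad \mathbb E_{z\sim\pi}|\kappa(x,z)|\le\Lambda,\qquad \max_z|\kappa(x,z)|\le8\Lambda T.$$

In particular, $\mathbb E_\pi\kappa(x,z)^2\le8\Lambda^2T$. The conditions form a linear program in $\pi(z)$ and $\pi(z)\kappa(x,z)$, so a solution can be computed without access to the adaptive algorithm.

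The second lemma uses these weights to correct a preliminary prediction.

**Lemma 8.** *Fix $f:\mathcal A\to\mathbb R$, and let $v_x=\mathbb E_\pi[\kappa(x,z)^2(y(z)-f(z))^2]$. From $N\lceil8\ln(n/\delta)\rceil$ independent pulls from $\pi$, one can compute $f'$ such that, with probability at least $1-\delta$,*
$$|f'(x)-y(x)|\le(\Lambda+1)\gamma+2\sqrt{v_x/N}\qquad\text{for all }x\in\mathcal A.$$

The third supplies a prediction whose residuals rarely exceed $3\gamma$ by much.

**Lemma 9.** *From the initial design and $N$ independent pulls from $\pi$, one can compute $\bar\theta$ such that*
$$Q=\mathbb E_{z\sim\pi}\big[\,|y(z)-\langle z,\bar\theta\rangle|-3\gamma\,\big]_+^2$$
*satisfies $\mathbb E Q\le8d\gamma^2/N$.*

*Proof of Theorem 6.* (a) Apply Lemma 9 with $sT$ pulls. With probability at least $7/8$, $Q\le64d\gamma^2/(sT)$. Put $f=\langle\cdot,\bar\theta\rangle$. Since $r^2\le18\gamma^2+2[|r|-3\gamma]_+^2$ for all real $r$, on this event
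$$v_x\le18\gamma^2\cdot8\Lambda^2T+2(8\Lambda T)^2Q=O\big(\Lambda^2\gamma^2T(1+d/s)\big).$$
Let $L=\lceil8\ln(8n)\rceil$. Apply Lemma 8 to fresh pulls, with $\delta=1/8$ and $N=\lfloor sT/L\rfloor\ge sT/(2L)$. With overall probability at least $3/4$,
$$\|f'-y\|_\infty=O\Big(\Lambda\gamma\Big(1+\sqrt{\tfrac Ls\big(1+\tfrac ds\big)}\Big)\Big)=O\Big(\Lambda\gamma\Big(1+\frac{\sqrt{dL}}s\Big)\Big).$$
A maximizer of $f'$ has regret at most twice this error.

(b) Start from the prediction in (1). Apply Lemma 8 a total of $J=\lceil\log_2(1+\sqrt{3d})\rceil$ times, each time to the previous output. Use fresh pulls, $N=\lceil128\Lambda^2T\rceil$ and $\delta=1/(4J)$. This is the method of sequential control variates (see Gobet & Maire, 2005).

If the current uniform error is $e$, then $v_x\le8\Lambda^2Te^2$. A successful step therefore leaves error at most $(\Lambda+1)\gamma+e/2$. With probability at least $3/4$, the final error is at most $(2\Lambda+3)\gamma$. A maximizer then has regret at most $(8\beta+18)\gamma$.

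In both parts, every pull belongs to the initial design or is an independent draw from $\pi$. Both algorithms are thus non-adaptive. ∎

## 5. Lower Bounds

Throughout this section, $K=\lceil d\ln d\rceil$, and $c,C>0$ are suitable absolute constants. Call an arm set *$m$-auditable* if it splits into $K$ groups that each have a $3\sqrt m$-probe. By Theorem 4, AuditedHalving has amplification $138\sqrt m$ on such a set with budget $O(K)$.

**Theorem 10.** *Let $m,p$ be integers with $C\le m\le d/2$ and $1\le p\le cm/\ln m$. There is an $m$-auditable set of at most $CKm$ arms with the following property. Every non-adaptive algorithm with budget at most $pK/10$ identifies the best arm with probability at most $1/4$ on some instance with*
$$\frac{\Delta_2}{\gamma}\ge c\sqrt{\frac d{\ln d}}\;\min\Big\{1,\frac{\sqrt m}{p\sqrt{\ln m}}\Big\}.$$

The second bound shows that the dependence on $\log n$ in Theorem 6(a) is needed.

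**Theorem 11.** *Let $d\ge C$, and let $\ell$ and the integer $m$ satisfy $12\ln d\le\ell\le cm$ and $m\le c\sqrt{d\ell}$. There is an $m$-auditable set of $K\lceil e^\ell\rceil$ arms with the following property. Every non-adaptive algorithm with budget at most $cmK$ identifies the best arm with probability at most $1/4$ on some instance with*
$$\frac{\Delta_2}{\gamma}\ge c\sqrt{\frac{d\ell}{m\ln d}}.$$

Each displayed quantity is a lower bound $B$ on non-adaptive amplification. By Proposition 2, deterministic adaptive algorithms with the same budget have amplification at least $(B-6)/4$.

**Corollary 12.** *(a) Fix $A\ge1$. Let $d$ be sufficiently large and $12\ln d\le\ell\le d/\ln^2d$. There is an arm set with $\ln n=\Theta(\ell)$ on which AuditedHalving has some amplification $\beta$ with budget $T=\Theta(d\log d)$, while non-adaptive amplification $A\beta$ requires budget*
$$\Omega_A\Big(T\sqrt{d\log n/\log d}\Big).$$

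*(b) Fix $0<a<1/2$ and $b>0$. Consider sets of at most $d^3$ arms on which some algorithm has amplification $d^a$ with a budget $T\ge d$. Give a non-adaptive algorithm the budget $d^bT$.*

- *If $b>\min(2a,1/2)$, amplification $O(d^a)$ is always achievable.*
- *If $b<\min(2a,1/2)$, the best achievable amplification, in the worst case over these arm sets and budgets, is $d^{1/2-[b-a]_+}$ up to powers of $\log d$.*

*Proof.* For (a), apply Theorem 11 with $m=\lfloor c_A\sqrt{d\ell/\ln d}\rfloor$. Its conditions hold for large $d$. Its lower bound is at least $c\sqrt m/c_A$, which exceeds $138A\sqrt m$ when $c_A$ is small.

For (b), the upper bounds follow from Theorem 6 and (1). For the lower bound, take $m=\lfloor(d^a/138)^2\rfloor$, and let $T=\Theta(K)$ be the budget of AuditedHalving. Apply Theorem 10 with $p=\lceil10d^bT/K\rceil$, which is allowed for large $d$ because $b<2a$. ∎

Ignoring logarithms, part (b) says that multiplying the budget by up to $\beta=d^a$ can leave a non-adaptive learner with the full $\sqrt d$ amplification. For $a<1/4$ the trade-off also has a jump. As the multiplier crosses $\beta^2$, the worst-case amplification falls from $\sqrt d/\beta$ to $\beta$.

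## 6. Conclusion

Adaptive rounds can substantially improve robustness to misspecification, provided they are combined with randomization. For noiseless pulls, and in the ranges above, the largest saving in budget is $\sqrt{d\log n}$ up to a factor $O(\sqrt{\log d})$. It remains open to close this gap, to find the optimal joint dependence on noise and misspecification, and to characterize the best adaptive amplification of each individual arm set.

## A. Missing Proofs from Sections 2 and 3

*Proof of Lemma 1.* Restrict to the span of the support of $q$, and change coordinates so that $\mathbb E_q zz^\top=I$. Put $l_i=i/2-d$. We choose arms so that $M_i=\sum_{r\le i}z_rz_r^\top$ satisfies
$$M_i\succ l_iI,\qquad \Phi_i=\operatorname{tr}(M_i-l_iI)^{-1}\le1.$$
This holds at $i=0$. Given step $i$, let $B=M_i-l_{i+1}I$. Its eigenvalues $\lambda_r$ are at least $1/2$. Set
$$D=\operatorname{tr}B^{-1}-\Phi_i=\frac12\sum_r\frac1{\lambda_r(\lambda_r+1/2)}.$$
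Cauchy–Schwarz gives $D^2\le\frac14\Phi_i\sum_r\lambda_r^{-2}(\lambda_r+1/2)^{-1}$. Hence
$$D(1+\operatorname{tr}B^{-1})\le2D+D^2\le\sum_r\frac{\lambda_r+1/4}{\lambda_r^2(\lambda_r+1/2)}\le\operatorname{tr}B^{-2}.$$
By averaging over $q$, some arm satisfies $z^\top B^{-2}z\ge D(1+z^\top B^{-1}z)$. Choosing it gives $\Phi_{i+1}\le\operatorname{tr}B^{-1}-D=\Phi_i$, by the Sherman–Morrison formula. After $6d$ steps, $M_{6d}\succ2dI$, which proves the first claim.

The vector $(\langle z,\hat\theta-\theta\rangle)_{z\in Z}$ is an orthogonal projection of $(y(z)-\langle z,\theta\rangle)_{z\in Z}$. Its squared norm is thus at most $6d\gamma^2$, and the other claims follow. ∎

*Proof of Proposition 2.* Let $Z$ be the arms pulled when $\gamma=1$ and all rewards are zero. Suppose $|\langle z,\vartheta\rangle|\le1$ on $Z$. Define the level-one instances
$$y^\pm(x)=\pm\langle x,\vartheta\rangle\,\mathbf 1\{|\langle x,\vartheta\rangle|>1\}.\tag{3}$$
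Both vanish on $Z$, so the algorithm returns the same arm on both. Adding its two regret bounds gives $\max y^+-\min y^+\le2\beta$. Therefore
$$\langle x-x',\vartheta\rangle\le2\beta+2\qquad\text{for all }x,x'\in\mathcal A.\tag{4}$$

Now pull $Z$ on an instance of level $\gamma$, and choose $\hat\theta$ minimizing $\max_{z\in Z}|y(z)-\langle z,\hat\theta\rangle|$. Inequality (4) applies to $\vartheta=(\hat\theta-\theta)/(2\gamma)$. A maximizer of $\langle\cdot,\hat\theta\rangle$ thus has regret at most $2\gamma(2\beta+2)+2\gamma$. ∎

*Proof of Lemma 5.* Write $\vartheta=\hat\theta_t-\theta$ and $N=N_t$. Call $i\in S_t$ *well fitted* if $\mathbb E_{q_i}\langle z,\vartheta\rangle^2\le12\gamma^2$. By Lemma 1 and Markov's inequality, at least three quarters of $S_t$ is well fitted.

For a well fitted group, each residual exceeds $21\gamma$ with probability at most $12/20^2<1/32$. By Hoeffding's inequality, its score exceeds $21\gamma$ with probability at most $e^{-N/512}$. By Markov's inequality, except with probability $3e^{-N/512}$, this happens for at most a third of the well fitted groups. At least half of $S_t$ then has score at most $21\gamma$, and so does every retired group.

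Let $E=\max_{x\in G_j}|\langle x,\vartheta\rangle|$. By Definition 3, each residual of group $j$ is at least $E/\rho-\gamma$ with probability at least $1/8$. By Hoeffding's inequality, its score is at least $E/\rho-\gamma$, except with probability $e^{-N/128}$. Outside the two exceptional events, retirement of $j$ implies $E\le22\rho\gamma$. ∎

## B. Missing Proofs from Section 4

*Proof of Lemma 7.* Pad the algorithm so that it makes exactly $T$ pulls. Run it with $\gamma=1$ and all rewards zero, and let $T\pi_0(z)$ be the expected number of pulls of $z$. Write $B_\vartheta=\{z:|\langle z,\vartheta\rangle|>1\}$.

Suppose $\pi_0(B_\vartheta)<1/(4T)$. With probability greater than $3/4$, this run avoids $B_\vartheta$. For such coin tosses, it coincides with the runs on both instances in (3). Each of those runs fails with probability at most $1/4$, so some outcome of the coins returns one arm that is successful for both. Hence (4) holds for $\vartheta$.

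Consider the compact, convex, symmetric set
$$\mathcal C=\big\{\mathbb E_{\pi_0}[u(z)z]\;:\;\|u\|_\infty\le4T,\ \mathbb E_{\pi_0}|u|\le1\big\}.$$
If $\pi_0(B_\vartheta)\ge1/(4T)$, then $u(z)=\operatorname{sign}\langle z,\vartheta\rangle\,\mathbf 1_{B_\vartheta}(z)/\pi_0(B_\vartheta)$ gives a point of $\mathcal C$ whose inner product with $\vartheta$ exceeds one. Consequently, (4) holds for every $\vartheta$ in the polar of $\mathcal C$.

Fix an arm $x_0$. By the bipolar theorem, $x-x_0=(2\beta+2)\mathbb E_{\pi_0}[u_x(z)z]$ for some admissible $u_x$. Let $\pi$ be the equal mixture of $\pi_0$ and the point mass at $x_0$. On its support, define
$$\kappa(x,z)=\frac{(2\beta+2)u_x(z)\pi_0(z)+\mathbf 1\{z=x_0\}}{\pi(z)},$$
and set $\kappa=0$ elsewhere. Then $\mathbb E_\pi[\kappa(x,z)z]=x$ and $\mathbb E_\pi|\kappa(x,z)|\le2\beta+3$. Also $|\kappa|\le8T(2\beta+2)+2\le8\Lambda T$. ∎

*Proof of Lemma 8.* Split the pulls into $L=\lceil8\ln(n/\delta)\rceil$ batches of size $N$. In each batch, average $\kappa(x,z)(y(z)-f(z))$. Let $f'(x)$ be a median of these averages plus the known quantity $\mathbb E_\pi[\kappa(x,z)f(z)]$.

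By Chebyshev's inequality, a batch average differs from its mean by more than $2\sqrt{v_x/N}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L/8}\le\delta/n$. With probability at least $1-\delta$, every $f'(x)$ is thus within $2\sqrt{v_x/N}$ of $\mathbb E_\pi[\kappa(x,z)y(z)]$. By Lemma 7, this expectation is within $\Lambda\gamma$ of $\langle x,\theta\rangle$, and hence within $(\Lambda+1)\gamma$ of $y(x)$. ∎

*Proof of Lemma 9.* We use the projection update of Crammer et al. (2006), with the tolerance as an extra coordinate so that $\gamma$ need not be known. Let $\Sigma$ and $\theta_1$ be the matrix and least squares fit of the initial design. Give pairs $(\vartheta,\nu)\in\mathbb R^d\times\mathbb R$ the squared norm $\|\vartheta\|_\Sigma^2+\nu^2$.

Start with $\nu_1=0$. After pulling $z_t$, obtain $(\theta_{t+1},\nu_{t+1})$ by projecting $(\theta_t,\nu_t)$ onto the convex set
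$$\{(\vartheta,\nu):|y(z_t)-\langle z_t,\vartheta\rangle|\le\nu\}.$$
This set contains $(\theta,\gamma)$. The squared distance to that point starts at most $2\gamma^2$, and each step decreases it by at least the squared step length. Thus $\nu_t\le(1+\sqrt2)\gamma\le3\gamma$, and the squared step lengths sum to at most $2\gamma^2$.

By (1), the function $|y(z_t)-\langle z_t,\vartheta\rangle|-\nu$ is Lipschitz with constant $\sqrt{3d+1}\le2\sqrt d$. It is nonpositive after step $t$. Therefore
$$\sum_{t=1}^N\big[\,|y(z_t)-\langle z_t,\theta_t\rangle|-3\gamma\,\big]_+^2\le8d\gamma^2.$$
Each $z_t$ is independent of $\theta_t$, and each summand is convex in $\theta_t$. Taking expectations proves the claim for $\bar\theta=N^{-1}\sum_{t\le N}\theta_t$. ∎

## C. Proof of Theorem 10

We use four standard facts.

- **(F1)** Given $n_0$ independent samples from a distribution on $\mathbb R^r$, with probability at least $0.9$ the empirical and true probabilities of all sets $\{z:|\langle z,w\rangle|\ge t\}$ differ by $O(\sqrt{r/n_0})$. This is the uniform law for classes of VC dimension $O(r)$ (Vershynin, 2018, Section 8.3).
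- **(F2)** A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$.
- **(F3)** There is an absolute $C_1$ such that, for $k\ge C_1p\ln n_0$, the following holds with probability at least $0.9$. Among $n_0$ independent uniform vectors in $\{\pm k^{-1/2}\}^k$, every set of at most $p$ has Gram matrix $\succeq I/2$ (Baraniuk et al., 2008).
- **(F4)** Suppose $i^*$ is uniform on $n_0$ values and the data have law $P_{i^*}$. For any reference law $P_0$, every guess of $i^*$ is correct with probability at most $(\mathbb E\,\mathrm{KL}(P_{i^*}\|P_0)+\ln2)/\ln n_0$. This is Fano's inequality.

**One group.** Let $n_0=C_0m$ for a large integer constant $C_0$, and let $k=\lceil C_1p\ln n_0\rceil$. We take $c$ small and $C$ large, so that $k\le m$. Draw $z_i=(u_i,v_i)$ for $i\le n_0$ independently and uniformly from $\{\pm m^{-1/2}\}^m\times\{\pm k^{-1/2}\}^k$. With positive probability, all of the following hold:

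1. For every $w$, at least $1/8$ of the $z_i$ satisfy $|\langle z_i,w\rangle|\ge\|w\|_2/(2\sqrt m)$.
2. For $i\ne i'$, $|\langle u_i,u_{i'}\rangle|\le\sqrt{6\ln m/m}\le1/4$.
3. Every set of at most $p$ of the $v_i$ has Gram matrix $\succeq I/2$.

Property 1 follows from (2) and (F1), since $\langle z_i,w\rangle$ has variance at least $\|w\|_2^2/m$. Property 2 follows from Hoeffding's inequality and a union bound. Property 3 is (F3). Fix such vectors.

**The arm set.** For linear isometries $U_1,\dots,U_K:\mathbb R^{m+k}\to\mathbb R^d$, let $G_j=\{U_jz_i:i\le n_0\}$. Since $\|z_i\|_2=\sqrt2$, property 1 makes the uniform distribution on $G_j$ a $3\sqrt m$-probe. We choose the isometries below.

**The instances.** Draw $j^*\in[K]$ and $i^*\in[n_0]$ uniformly, and $\xi\sim N(0,I_k)$, all independently. Put
$$h=\sqrt{\frac m{100p}},\qquad w=(hu_{i^*},\xi),\qquad\theta=U_{j^*}w.$$
Let $y(x)=\langle x,\theta\rangle$ on $G_{j^*}$, and let $y=0$ elsewhere. Consider the three events
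$$\|\xi\|_2^2\le100k,\qquad \max_i|\langle v_i,\xi\rangle|\le\frac h8,\qquad \max_{x\notin G_{j^*}}|\langle x,\theta\rangle|\le2\|w\|_2\sqrt{\frac{\ln(200n)}d}.$$
The first fails with probability at most $0.01$. The second fails with probability at most $2n_0e^{-h^2/128}\le0.01$, because $p\le cm/\ln m$.

For independent uniformly random isometries, (F2) shows that the third fails with probability at most $0.01$. The arms are almost surely distinct and span $\mathbb R^d$. By averaging, we can fix isometries with these properties for which the same failure bound holds.

Call the instance *good* if all three events occur, which has probability at least $0.97$. A good instance has level
$$\gamma=2\sqrt{(h^2+100k)\ln(200n)/d}.$$
The arm $U_{j^*}z_{i^*}$ has reward at least $7h/8$, and every other arm has reward at most $3h/8$. Thus $\Delta_2\ge h/2$. Since $k=O(p\ln m)$ and $\ln n=O(\ln d)$, the ratio $\Delta_2/\gamma$ satisfies the stated bound.

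**The success probability.** Fix the algorithm's coins, and hence its pulls. With probability at least $0.9$, it pulls at most $p$ arms of $G_{j^*}$. Condition on such a $j^*$, and let $P$ index the distinct arms pulled in that group.

The other observations are zero. Given $i^*$, the observations on $P$ are Gaussian with mean $(h\langle u_i,u_{i^*}\rangle)_{i\in P}$. Their covariance $\Gamma$ is the Gram matrix of $(v_i)_{i\in P}$, so $\Gamma\succeq I/2$. Their average divergence from $N(0,\Gamma)$ is at most
$$h^2\sum_{i\in P}\mathbb E\langle u_i,u_{i^*}\rangle^2\le h^2p\Big(\frac{6\ln m}m+\frac1{n_0}\Big)\le0.07\ln m.$$
By (F4), the conditional probability of returning $U_{j^*}z_{i^*}$ is at most $0.1$ for large $m$. Overall, this probability is at most $0.2$. Some good instance therefore has success probability at most $0.2/0.97<1/4$. ∎

## D. Proof of Theorem 11

**The arm set.** Let $n_0=\lceil e^\ell\rceil\ge d^{12}$. The hypotheses imply $m\le d$. Draw $u_1,\dots,u_{n_0}$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. By (F1), Hoeffding's inequality and $\ell\le cm$, we can fix these vectors so that the discrepancy in (F1) is at most $d^{-5}$ and $|\langle u_i,u_{i'}\rangle|\le1/4$ for $i\ne i'$.

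For uniform $i^*$, every $a\in\mathbb R^m$ and every $t>0$, we then have
$$\mathbb P\Big[|\langle a,u_{i^*}\rangle|>\frac{t\|a\|_2}{\sqrt m}\Big]\le2e^{-t^2/2}+d^{-5},\qquad \mathbb E\langle a,u_{i^*}\rangle^2\le\frac{2\|a\|_2^2}m.\tag{5}$$
The second bound follows by integrating the discrepancy bound over thresholds, using $\langle a,u_i\rangle^2\le\|a\|_2^2$.

Choose isometries $U_j:\mathbb R^m\to\mathbb R^d$ with
$$\|U_j^\top U_{j'}\|_{\mathrm{op}}\le8\sqrt{m/d}\qquad(j\ne j').\tag{6}$$
Random isometries satisfy (6) with positive probability. Indeed, the operator norm is at most twice the maximum of the bilinear form over two $1/4$-nets, each of size at most $9^m$. By (F2), the failure probability is at most $2K^2\,81^me^{-8m}<1$.

Let $G_j=\{U_ju_i:i\le n_0\}$. As before, we may take the arms distinct and spanning. By (2) and the discrepancy bound, the uniform distribution on $G_j$ is a $2\sqrt m$-probe.

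**The instances.** Draw $j^*,i^*$ uniformly and $\xi\sim N(0,I_m)$, all independently. Put
$$h=16\sqrt\ell\le\sqrt m,\qquad w=hu_{i^*}+\xi,\qquad\theta=U_{j^*}w,\qquad\gamma=16\sqrt{\frac{10m\ln d}d}.$$
Set $y(x)=0$ if $x\notin G_{j^*}$ and $|\langle x,\theta\rangle|\le\gamma$. Otherwise set $y(x)=\langle x,\theta\rangle$. This is always an instance of level $\gamma$.

Call it *good* if $\|\xi\|_2\le10\sqrt m$ and $\max_i|\langle u_i,\xi\rangle|\le h/8$. This fails with probability at most $0.01+2n_0e^{-2\ell}\le0.02$.

On a good instance, $U_{j^*}u_{i^*}$ has reward at least $7h/8$, and the rest of its group has reward at most $3h/8$. By (6), arms in other groups have reward at most $88m/\sqrt d\le3h/8$. Hence $\Delta_2\ge h/2$, which gives the stated ratio.

**The success probability.** Fix the algorithm's coins and condition on $j^*$. For a pulled arm $x\notin G_{j^*}$, the vector $a=U_{j^*}^\top x$ has norm at most $8\sqrt{m/d}$. Apply (5) and the Gaussian tail bound with $t=\sqrt{10\ln d}$. Except with probability $5d^{-5}$,
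$$|\langle x,\theta\rangle|\le t\|a\|_2(h/\sqrt m+1)\le\gamma.$$
There are at most $d^3$ pulls. Replacing all observations outside $G_{j^*}$ by zero therefore changes the output with probability at most $5d^{-2}\le0.01$.

Take $c\le1/40000$. For at least $90\%$ of the choices of $j^*$, the algorithm pulls at most $m/4000$ arms of $G_{j^*}$. The modified observations are then a function of $\Pi w$, where $\Pi$ is a fixed orthogonal projection of rank at most $m/4000$. By (5), the average divergence of the law of $\Pi w$ given $i^*$ from the law of $\Pi\xi$ is
$$\frac{h^2}2\,\mathbb E\|\Pi u_{i^*}\|_2^2\le\frac{h^2}{4000}=0.064\,\ell.$$
By (F4), the modified run returns $U_{j^*}u_{i^*}$ with conditional probability at most $0.1$ for large $d$. The original algorithm thus returns this arm with probability at most $0.21$. Some good instance has success probability at most $0.21/0.98<1/4$. ∎
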